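\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof for the minimum cost sum of root-leaf distance interdiction problem with cardinality constraint on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of root-leaf distance (SRD) measures the overall congestion of a supply network shaped as a rooted tree. We consider the problem (\textbf{MCSDIPTC$_\infty$}) of raising the SRD to a given value by upgrading at most $N$ of the $n$ edges, each within its upper bound. The upgrade cost, measured by an $l_\infty$ norm with positive weights, is to be minimized. Li, Guan, Zhang, Yin and Pardalos solved this problem in $O(Nn^2)$ time by repeated edge exchanges. We give a much shorter proof of their bound, with a different algorithm, by expressing the optimal value as an explicit max--min formula. With unit cost arithmetic and comparisons, the formula can be evaluated directly in $O(n^2)$ time, and with a binary search in $O(n\log n)$ time. We also recover their bounds for the related maximization problem and for the two problems under weighted bottleneck Hamming distance. Finally, an example illustrates the formula.

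\medskip
\noindent\textbf{Keywords} Network interdiction problems $\cdot$ Tree $\cdot$ Cardinality constraint $\cdot$ Max--min formula $\cdot$ $l_\infty$ norm $\cdot$ Bottleneck Hamming distance

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020)} 90C27 $\cdot$ 90C35
\end{abstract}

\section{Introduction}\label{sec1}

In a network interdiction problem, a leader spends limited resources to slow down a follower who moves goods through a network. When the goods travel between one depot and many terminals along fixed routes, the network is often a rooted tree whose edge weights record congestion. The leader may then add congestion to a few edges in order to lengthen the routes in total. This situation is modelled as follows.

Consider a tree $T=(V,E)$ with root $s$, $n$ edges and leaf set $Y$, and write $P_t$ for the path from $s$ to $t\in Y$. Each edge $e$ has a weight $w(e)$, an upper bound $u(e)$ and a unit cost $c(e)$, where $0\le w(e)\le u(e)$ and $c(e)>0$. The sum of root-leaf distance (SRD) of a weight vector $\tilde w$ is $\tilde w(T):=\sum_{t\in Y}\sum_{e\in P_t}\tilde w(e)$. Put $H(x,y):=1$ if $x\ne y$, and $H(x,y):=0$ otherwise. The cost of passing from $w$ to $\tilde w\ge w$ is
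\[
C(\tilde w):=\max_{e\in E}c(e)\bigl(\tilde w(e)-w(e)\bigr)
\qquad\text{or}\qquad
C(\tilde w):=\max_{e\in E}c(e)H\bigl(\tilde w(e),w(e)\bigr).
\]
These are the weighted $l_\infty$ norm and the weighted bottleneck Hamming distance, marked below by the subscripts $\infty$ and $BH$, respectively.

Fix an integer $N$ with $1\le N\le n$. The SRD interdiction problem on trees with cardinality constraint, for a budget $K\ge0$, is
\begin{equation}\label{max-model}
\textbf{(SDIPTC)}\qquad
\begin{array}{rl}
\max\limits_{\tilde w} & \tilde w(T)\\
\text{s.t.} & C(\tilde w)\le K,\\[2pt]
& \sum_{e\in E}H(\tilde w(e),w(e))\le N,\\[2pt]
& w(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{array}
\end{equation}
Its minimum cost version, for a real target $D$, is
\begin{equation}\label{min-model}
\textbf{(MCSDIPTC)}\qquad
\begin{array}{rl}
\min\limits_{\tilde w} & C(\tilde w)\\
\text{s.t.} & \tilde w(T)\ge D,\\[2pt]
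& \sum_{e\in E}H(\tilde w(e),w(e))\le N,\\[2pt]
& w(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{array}
\end{equation}
The case $N=n$ gives the problems without cardinality constraint. To solve a problem means to return an optimal vector or to report infeasibility. All running times count arithmetic operations and comparisons at unit cost.

Corley and Sha (1982) \cite{CS} studied how to lengthen a shortest path by deleting edges, and Ball et al.\ (1989) \cite{BGV} showed that this is $\mathcal{NP}$-hard. Zhang et al.\ (2021) \cite{ZGP} considered upgrading the edges of a tree instead of deleting them. Zhang et al.\ (2022) \cite{ZGJQ} treated the SRD objective under $l_1$ norm and Hamming distance.

Li et al.\ (2023) \cite{Li23} introduced the problems (\ref{max-model}) and (\ref{min-model}) and obtained the bounds in Table~\ref{tab1}. Their principal result is that (\textbf{MCSDIPTC$_\infty$}) can be solved in $O(Nn^2)$ time. Their proof first solves the problem without cardinality constraint and shows that its optimum is unique. It then determines how many edges an optimal solution modifies, and improves a set of $N$ edges by exchanges of two kinds. Two case analyses show that an exchange never raises the cost and that the final set is optimal. Li et al.\ (2024) \cite{Li24} quote the same bound, and treat an $\mathcal{NP}$-hard extension in pseudo-polynomial time. We know of no other proof of the bound in the literature.

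Our proof replaces all of these steps by one identity. The largest SRD increment available within budget $K$ is a minimum of maxima of affine functions of $K$. Solving each affine inequality gives a formula for the optimal cost (Theorem~\ref{thm-formula}). The bound of \cite{Li23} follows at once (Corollary~\ref{cor-main}), and one more short lemma improves it to $O(n\log n)$ (Theorem~\ref{thm-fast}). We do not analyse the exchange procedure of \cite{Li23}, since the formula makes it unnecessary.

Several ingredients come from earlier work. The notation and the results of Sections~\ref{sec21} and~\ref{sec3} are due to Li et al.\ \cite{Li23}; we include proofs to keep the paper self-contained. They also use a binary search over the costs at which edges reach their upper bounds, for the problem without cardinality constraint. Zhang et al.\ (2026) \cite{Z26} use such a search for an inverse shortest path problem. Finding a root of the sum of the largest members of a family of functions is an older topic. Zemel (1987) \cite{Ze} gave a randomized method, and Eppstein and Hirschberg (1997) \cite{EH} gave linear time algorithms for affine functions. The parametric search of Megiddo (1979) \cite{Me} is a general tool for such questions. Our proofs use none of these three methods.

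\begin{table}[htbp]
\centering
\caption{Previous bounds and the bounds proved here}\label{tab1}
\smallskip
\begin{tabular}{|l|c|c|l|}
\hline
Problem & Li et al.\ \cite{Li23} & This paper & Proved in\\ \hline
SDIPTC$_\infty$ & $O(n)$ & $O(n)$ & Theorem~\ref{thm-max-time}\\ \hline
MCSDIPTC$_\infty$ & $O(Nn^2)$ & $O(n\log n)$ & Theorem~\ref{thm-fast}\\ \hline
SDIPTC$_{BH}$ & $O(n)$ & $O(n)$ & Theorem~\ref{thm-BH}\\ \hline
MCSDIPTC$_{BH}$ & $O(n\log n)$ & $O(n\log n)$ & Theorem~\ref{thm-BH}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec2} treats the weighted $l_\infty$ norm and contains the main proof. Section~\ref{sec3} treats the bottleneck Hamming distance. Section~\ref{sec4} works through an example, and Section~\ref{sec5} concludes.

\section{Solve the two problems under weighted $l_\infty$ norm}\label{sec2}

In this section $C$ is the weighted $l_\infty$ norm. We first solve the problem with a fixed budget, and then find the least budget that reaches the target.

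\begin{definition}
For $e\in E$, let $L(e):=\{t\in Y\mid e\in P_t\}$, and put
\[
S(e):=|L(e)|\bigl(u(e)-w(e)\bigr),\qquad
\nu(e):=\frac{|L(e)|}{c(e)},\qquad
F(e):=c(e)\bigl(u(e)-w(e)\bigr).
\]
For an integer $j\ge0$ and a list $x$ of nonnegative numbers, let $\sigma_j(x)$ be the largest sum of at most $j$ entries of $x$. The empty sum is $0$.
\end{definition}

Note that $\nu(e)>0$ and $S(e)=\nu(e)F(e)$. One traversal from the leaves to the root computes all the numbers $|L(e)|$ in $O(n)$ time. Since the edge $e$ lies on $|L(e)|$ root-leaf paths,
\begin{equation}\label{eq-gain}
\tilde w(T)-w(T)=\sum_{e\in E}|L(e)|\bigl(\tilde w(e)-w(e)\bigr).
\end{equation}

\subsection{An $O(n)$ time algorithm for the problem (SDIPTC$_\infty$)}\label{sec21}

Within a budget $K\ge0$, the largest weight that the edge $e$ can receive is
\[
\bar w_K(e):=w(e)+\min\{u(e)-w(e),\,K/c(e)\}.
\]
This weight increases the SRD by
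\[
S_K(e):=|L(e)|\bigl(\bar w_K(e)-w(e)\bigr)=\min\{S(e),\,\nu(e)K\}.
\]
Let $f(K):=\sigma_N\bigl((S_K(e))_{e\in E}\bigr)$. Choose $N$ edges with the largest values $S_K(e)$, breaking ties arbitrarily. Let $w^K$ equal $\bar w_K$ on these edges and $w$ on the others.

\begin{theorem}\label{thm-max}
The vector $w^K$ is optimal for {\rm(\textbf{SDIPTC$_\infty$})}, and $w^K(T)=w(T)+f(K)$.
\end{theorem}

\begin{proof}
A vector $\tilde w$ is feasible if and only if $w\le\tilde w\le\bar w_K$ and $\tilde w$ differs from $w$ on at most $N$ edges. Each such edge contributes at most $S_K(e)$ to (\ref{eq-gain}), so $\tilde w(T)-w(T)\le f(K)$. The vector $w^K$ is feasible and attains this bound.
\end{proof}

\begin{theorem}\label{thm-max-time}
For any $K\ge 0$, the value $f(K)$ and the vector $w^K$ can be computed in $O(n)$ time.
\end{theorem}

\begin{proof}
The $N$-th largest of $n$ numbers can be found in $O(n)$ time in the worst case \cite{BFPRT}. Apply this to the values $S_K(e)$. Take all edges with a larger value, and complete the set to $N$ edges by edges with an equal value.
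\end{proof}

\subsection{An $O(n\log n)$ time algorithm for the problem (MCSDIPTC$_\infty$)}\label{sec22}

Put $\Delta D:=D-w(T)$. Theorem~\ref{thm-max} gives, for every $K\ge0$,
\begin{equation}\label{eq-test}
\text{problem (\ref{min-model}) has a feasible solution of cost at most }K
\iff f(K)\ge\Delta D,
\end{equation}
and in that case $w^K$ is such a solution. It remains to solve the inequality $f(K)\ge\Delta D$.

\subsubsection{A formula for the optimal value}

Number the edges so that
\begin{equation}\label{eq-sort}
F(e_1)\le F(e_2)\le\dots\le F(e_n).
\end{equation}
The idea is to guess the number $k$ of edges whose upper bound is affordable, and the number $j$ of upgraded edges among the rest. For $0\le k\le n$ and $0\le j\le N$, define
\begin{equation}\label{eq-AB}
A_{kj}:=\sigma_j\bigl(\nu(e_{k+1}),\dots,\nu(e_n)\bigr),\qquad
B_{kj}:=\sigma_{N-j}\bigl(S(e_1),\dots,S(e_k)\bigr).
\end{equation}
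Let $K_{kj}$ be the least $K\ge0$ with $A_{kj}K+B_{kj}\ge\Delta D$, or $+\infty$ if there is none. Explicitly,
\begin{equation}\label{eq-Kkj}
K_{kj}=\begin{cases}
0, & B_{kj}\ge\Delta D,\\
(\Delta D-B_{kj})/A_{kj}, & B_{kj}<\Delta D,\ A_{kj}>0,\\
+\infty, & B_{kj}<\Delta D,\ A_{kj}=0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm-formula}
Let
\[
K^*:=\max_{0\le k\le n}\ \min_{0\le j\le N}K_{kj}.
\]
If $K^*=+\infty$, then {\rm(\textbf{MCSDIPTC$_\infty$})} is infeasible. Otherwise its optimal value is $K^*$, and $w^{K^*}$ is an optimal solution.
\end{theorem}

\begin{proof}
Fix $K\ge0$. For $0\le k\le n$, put
\[
f_k(K):=\sigma_N\bigl(S(e_1),\dots,S(e_k),\ \nu(e_{k+1})K,\dots,\nu(e_n)K\bigr).
\]
The $i$-th entry of this list is at least $\min\{S(e_i),\nu(e_i)K\}=S_K(e_i)$, so $f_k(K)\ge f(K)$. Moreover, $S(e)\le\nu(e)K$ exactly when $F(e)\le K$. So by (\ref{eq-sort}),
\begin{equation}\label{eq-tight}
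f_k(K)=f(K)\qquad\text{for }k=|\{e\in E\mid F(e)\le K\}|.
\end{equation}
Choosing at most $N$ entries of the list means choosing, for some $0\le j\le N$, at most $N-j$ of the first $k$ entries and at most $j$ of the others. Hence $f_k(K)=\max_j(A_{kj}K+B_{kj})$, and therefore
\[
f(K)=\min_{0\le k\le n}\ \max_{0\le j\le N}\,(A_{kj}K+B_{kj}).
\]
It follows that
\begin{equation}\label{eq-chain}
f(K)\ge\Delta D
\iff \text{for every $k$ there is a $j$ with }K\ge K_{kj}
\iff K\ge K^*.
\end{equation}
Together with (\ref{eq-test}), this proves the theorem.
\end{proof}

\begin{corollary}\label{cor-main}
Problem {\rm(\textbf{MCSDIPTC$_\infty$})} can be solved in $O(n^2)$ time, and hence in $O(Nn^2)$ time.
\end{corollary}

\begin{proof}
Sort the edges once by each of $F$, $S$ and $\nu$. For a given $k$, scanning the $S$-order and the $\nu$-order produces the two lists in (\ref{eq-AB}) in non-increasing order. Their prefix sums give $A_{kj}$ and $B_{kj}$ for all $j$. Each $k$ thus takes $O(n)$ time, so $K^*$ takes $O(n^2)$ time. If $K^*$ is finite, one more sort gives $w^{K^*}$.
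\end{proof}

This completes the proof of the bound of \cite{Li23}.

\subsubsection{A binary search for the index $k$}

Only one value of $k$ is actually needed.

\begin{lemma}\label{lem-row}
Let $k^*$ be the number of edges with $f(F(e))<\Delta D$. Then $K^*=\min_jK_{k^*j}$.
\end{lemma}

\begin{proof}
By (\ref{eq-chain}), $k^*$ is the number of edges with $F(e)<K^*$. Put $K':=\min_jK_{k^*j}$, so that $K'\le K^*$. Suppose that $K'<K^*$, and let $K$ be the largest of $K',F(e_1),\dots,F(e_{k^*})$. Then $K<K^*$, and exactly $k^*$ edges have $F(e)\le K$. By (\ref{eq-tight}) and $K\ge K'$, we get $f(K)=f_{k^*}(K)\ge\Delta D$. This contradicts (\ref{eq-chain}).
\end{proof}

Theorem~\ref{thm-formula} and Lemma~\ref{lem-row} lead to Algorithm~\ref{alg1}.

\begin{algorithm}[htbp]
\caption{Solving (\textbf{MCSDIPTC$_\infty$})}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE The rooted tree $T$, the vectors $w,u,c$, and the values $D$ and $N$.
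\ENSURE An optimal vector and its cost, or a report of infeasibility.
\STATE Compute $S$, $\nu$, $F$ and $\Delta D$, and number the edges as in (\ref{eq-sort}).
\STATE Find by binary search the largest $k^*\in\{1,\dots,n\}$ with $f(F(e_{k^*}))<\Delta D$. Put $k^*:=0$ if there is none.
\STATE Compute $K^*:=\min_{0\le j\le N}K_{k^*j}$ by (\ref{eq-AB}) and (\ref{eq-Kkj}).
\STATE If $K^*=+\infty$, \textbf{return} ``infeasible''. Otherwise \textbf{return} $[w^{K^*},K^*]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-fast}
Algorithm~\ref{alg1} solves {\rm(\textbf{MCSDIPTC$_\infty$})} in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Since $f$ is non-decreasing, Line 2 finds the index $k^*$ of Lemma~\ref{lem-row}. The output is therefore correct by that lemma and Theorem~\ref{thm-formula}. Lines 1 and 3 take $O(n\log n)$ time by sorting and prefix sums. Lines 2 and 4 use Theorem~\ref{thm-max-time} $O(\log n)$ times in total.
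\end{proof}

\section{Solve the two problems under weighted bottleneck Hamming distance}\label{sec3}

Now let $C$ be the weighted bottleneck Hamming distance. The largest weight that $e$ can receive within a budget $K\ge0$ becomes
\[
\bar w_K(e):=\begin{cases}u(e),&c(e)\le K,\\ w(e),&c(e)>K.\end{cases}
\]
Put $S_K(e):=|L(e)|(\bar w_K(e)-w(e))$, and define $f(K)$ and $w^K$ from these values as in Section~\ref{sec21}.

\begin{theorem}\label{thm-BH}
Problem {\rm(\textbf{SDIPTC$_{BH}$})} can be solved in $O(n)$ time, and problem {\rm(\textbf{MCSDIPTC$_{BH}$})} in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
The bounds on $\tilde w$ and the condition $C(\tilde w)\le K$ are again equivalent to $w\le\tilde w\le\bar w_K$. So the proofs of Theorems~\ref{thm-max} and~\ref{thm-max-time} apply unchanged. This gives the first claim and also (\ref{eq-test}).

Every cost $C(\tilde w)$ belongs to the set $\{0\}\cup\{c(e)\mid e\in E\}$. By (\ref{eq-test}), the minimum cost is the least $K$ in this set with $f(K)\ge\Delta D$, and it is attained by $w^K$. If there is no such $K$, the problem is infeasible. As $f$ is non-decreasing, one sort and a binary search with $O(\log n)$ evaluations of $f$ find this $K$ or show that none exists.
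\end{proof}

\section{A numerical example}\label{sec4}

\begin{example}
Let $e_1=(s,v_1)$, $e_2=(v_1,v_2)$, $e_3=(v_1,v_3)$ and $e_4=(s,v_4)$, with
\[
w=(1,1,1,1),\qquad u=(2,5,6,7),\qquad c=(1,1,2,4).
\]
Take $N=2$ and $D=12$, and use the weighted $l_\infty$ norm. Then $w(T)=5$, $\Delta D=7$ and
\[
S=(2,4,5,6),\qquad \nu=(2,1,\tfrac12,\tfrac14),\qquad F=(1,4,10,24).
\]
\end{example}

Table~\ref{tab2} lists the numbers $K_{kj}$. The largest row minimum is $K^*=6$.

\begin{table}[htbp]
\centering
\caption{The affine functions $A_{kj}K+B_{kj}$ and the numbers $K_{kj}$}\label{tab2}
\smallskip
\begin{tabular}{|c|ccc|ccc|c|}
\hline
$k$ & $j=0$ & $j=1$ & $j=2$ & $K_{k0}$ & $K_{k1}$ & $K_{k2}$ & $\min_jK_{kj}$\\ \hline
0 & $0$ & $2K$ & $3K$ & $+\infty$ & $7/2$ & $7/3$ & $7/3$\\
1 & $2$ & $K+2$ & $3K/2$ & $+\infty$ & $5$ & $14/3$ & $14/3$\\
2 & $6$ & $K/2+4$ & $3K/4$ & $+\infty$ & $6$ & $28/3$ & $\mathbf{6}$\\
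3 & $9$ & $K/4+5$ & $K/4$ & $0$ & $8$ & $28$ & $0$\\
4 & $11$ & $6$ & $0$ & $0$ & $+\infty$ & $+\infty$ & $0$\\ \hline
\end{tabular}
\end{table}

Algorithm~\ref{alg1} finds $f(4)=6<7\le 9=f(10)$, so it computes only the row $k^*=2$. At $K=6$ the increments $S_K(e)$ are $(2,4,3,\tfrac32)$. The edges $e_2$ and $e_3$ are upgraded, and the optimal vector $(1,5,4,1)$ has SRD $12$ and cost $6$. This pair of edges is neither the best pair for $S$ nor the best pair for $\nu$.

\section{Conclusion and further research}\label{sec5}

The optimal value of (\textbf{MCSDIPTC$_\infty$}) is given by an explicit max--min formula. The formula yields the $O(Nn^2)$ bound of \cite{Li23} with no exchange argument, no uniqueness statement and no assumption on ties. A binary search lowers the bound to $O(n\log n)$. It would be interesting to know whether the two minimum cost problems have linear time algorithms with equally short proofs.

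\end{document}
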